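\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb R}
\newcommand{\Om}{\varOmega}
\newcommand{\Omb}{\bar\varOmega}
\newcommand{\Ga}{\varGamma}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cU}{\mathcal U}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cW}{\mathcal W}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\sE}{\mathscr E}
\newcommand{\sD}{\mathscr D}
\newcommand{\sR}{\mathscr R}
\newcommand{\wh}{\widehat}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\intQ}{\int_0^T\!\!\int_\Om}

\title[Optimal control of three-dimensional semi-compressible flows]
{Optimal control of three-dimensional semi-compressible flows without hyperviscosity: adjoint states outside the singular set}
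\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A semi-compressible fluid in a smooth bounded container is driven by an unconstrained force acting in the whole container. A quadratic cost tracks velocity and pressure in the bulk, on the wall, and at the final time. Roub\'\i\v cek treated existence and first-order optimality conditions in two dimensions, and outlined them in three dimensions after adding a hyperviscosity. We treat three dimensions without hyperviscosity, for arbitrary square-integrable data. The states are suitable weak solutions, and the sign of the quadratic pressure term is corrected so that the energy balance holds. We prove that optimal solutions exist, and that each locally optimal solution has a unique adjoint state satisfying the optimality system, with its boundary and terminal conditions, outside a relatively closed set of zero one-dimensional parabolic Hausdorff measure. No smallness, constraint qualification, or further regularity of the optimal state is assumed.
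\end{abstract}

\maketitle

\section{Introduction}

The semi-compressible fluids of \cite{R20} describe liquids that carry pressure waves although their density hardly varies. The momentum equation is coupled with a convection--diffusion equation for the pressure, and all nonlinearities are bilinear. Roub\'\i\v cek \cite{R21} studied a quadratic tracking problem for this system. His main result \cite[Prop.~4.1]{R21} concerns two dimensions: optimal controls exist, and each is a multiple of the velocity component of a unique adjoint state. For three dimensions he outlines the same conclusion for a different model, in which a fourth-order viscosity makes the state unique \cite[Rem.~5.1]{R21}.

The same division is familiar for incompressible flows. The planar theory is classical, see e.g.\ \cite{AT}. In three dimensions, optimality systems are usually derived for strong states \cite{Fu,KRW}, or the cost is changed so that it forces the state to be strong \cite{CC}, or the equation contains a damping that restores uniqueness \cite{KC}. We know of no earlier optimality conditions for the three-dimensional semi-compressible system without hyperviscosity.

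Here we keep the second-order viscosity and the cost of \cite{R21}. We minimize over suitable weak solutions, that is, weak solutions satisfying a local energy inequality. For all square-integrable initial data and targets, Proposition~\ref{main} shows the following.
\begin{enumerate}
\item[$(\alpha)$] An optimal solution exists.
\item[$(\beta)$] Every locally optimal state is a strong solution outside a relatively closed set $S\subset(0,T]\times\Omb$ of zero one-dimensional parabolic Hausdorff measure.
\item[$(\gamma)$] Outside $S$ there is a unique adjoint state satisfying the whole optimality system, with the multiplier of the cost equal to one. The optimal control is therefore locally in the energy class there.
\item[$(\delta)$] The spatial integral of the adjoint pressure obeys its natural balance law across the singular times.
\item[$(\epsilon)$] If the optimal state lies in $L^4(0,T;H^1)$, then $S$ is empty and the adjoint state is globally in the energy class, as in two dimensions.
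\end{enumerate}
Two differences from the setting of \cite{R21} should be stated at once. We take a smooth boundary instead of a Lipschitz one. We also use the total pressure $p-\frac\beta2p^2$ instead of the printed $p+\frac\beta2p^2$, because the energy balance on which \cite{R21} relies requires the minus sign; see Remark~\ref{sign}. What we can prove for the printed sign is stated in Remark~\ref{printed}.

The main difficulty is that the control does not enter the pressure equation. If the velocity is changed in a region of regularity, diffusion carries the resulting change of pressure to the singular set at once, and the force needed to sustain the new flow is no longer known to be square integrable. We therefore construct exact variations that avoid $S$. With the weight ${\rm e}^{\beta p}$, the pressure equation becomes a divergence equation for the velocity. This equation has one solvability condition at each time. We meet it by a scalar ordinary differential equation for the amplitude of a pressure bump, which travels through the regular set up to the final time.

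Several ingredients are borrowed. Optimizing over control--state pairs when the state equation is not known to be well posed is the approach of Lions \cite{Li} and Fursikov \cite{Fu}. The partial regularity argument adapts that of Scheffer \cite{Sch} and Caffarelli, Kohn and Nirenberg \cite{CKN}; see \cite{SS} for the boundary theory, and \cite{BS} for suitable solutions obtained as limits of artificially compressible ones. Removing an error in an uncontrolled equation by means of the controlled unknown is in the spirit of the fictitious control method of Coron and Lissy \cite{CL}.

Section~\ref{s2} fixes the model and the notation. Section~\ref{s3} proves existence and partial regularity of states. Section~\ref{s4} constructs the variations and ends with the main result. Section~\ref{s5} discusses its scope.

\section{The semi-compressible model}\label{s2}

Let $\Om\subset\R^3$ be a bounded connected open set with $C^\infty$ boundary $\Ga$ and outer normal $n$, and let $I=[0,T]$. Fix $\varrho,\nu,\beta,\gamma>0$ and $b\ge0$. A dot denotes $\partial_t$, the subscript ${\rm t}$ denotes the tangential part, and $e(v)$ is the symmetric gradient. The velocity $v$ and the pressure $p$ solve
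\begin{subequations}\label{sys}
\begin{align}
&\varrho\dot v+\varrho(v{\cdot}\nabla)v+\frac\varrho2(\dv v)v-\dv(\nu e(v))
+\nabla\Big(p-\frac\beta2p^2\Big)=u,\label{sys1}\\
&\beta(\dot p+v{\cdot}\nabla p)+\dv v=\gamma\Delta p,\label{sys2}\\
&[\nu e(v)n]_{\rm t}+bv_{\rm t}=0,\quad v{\cdot}n=0,\quad\partial_np=0
\quad\text{on }I\times\Ga,\label{bc}\\
&v(0)=v_0\in L^2(\Om;\R^3),\qquad p(0)=p_0\in L^2(\Om).
\end{align}
\end{subequations}

\begin{remark}[The sign of the quadratic pressure]\label{sign}
Multiply \eqref{sys1} by $v$ and \eqref{sys2} by $p$. The resulting terms $-\beta p\,v{\cdot}\nabla p$ and $\beta p\,v{\cdot}\nabla p$ cancel pointwise, which gives the energy balance \cite[(2.4)]{R21}. With the plus sign printed in \cite[(2.1a)]{R21} they add up, and the indefinite term $\beta\int_\Om p^2\dv v$ remains on the right-hand side of that balance. The discrepancy arises in \cite[(2.2)]{R21}, where $\dv v$ is substituted from the pressure equation with the opposite sign.
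\end{remark}

Write $y=(v,p)$, $y_0=(v_0,p_0)$, $z=(w,q)$, and
\[
H=L^2(\Om;\R^4),\qquad V=\{y\in H^1(\Om;\R^4):\ v{\cdot}n=0\text{ on }\Ga\}.
\]
Let $M={\rm diag}(\varrho,\varrho,\varrho,\beta)$ and $Nz=(\nabla q,\dv w)$. Define $A:V\to V^*$ and $B=(B_1,B_2)$ by
\begin{align*}
\langle Ay,z\rangle&=\int_\Om\big(\nu e(v){:}e(w)+\gamma\nabla p{\cdot}\nabla q\big)+\int_\Ga b\,v{\cdot}w,\\
B(y,z)&=\Big(\varrho(v{\cdot}\nabla)w+\frac\varrho2(\dv w)v-\beta p\nabla q,\ \ \beta v{\cdot}\nabla q\Big).
\end{align*}
Then \eqref{sys} reads
\begin{equation}\label{abs}
M\dot y+Ay+Ny+B(y,y)=(u,0),\qquad y(0)=y_0,
\end{equation}
and we have
\begin{equation}\label{struct}
|B(y,z)|\le C|y||\nabla z|,\qquad
y{\cdot}\big(Ny+B(y,y)\big)=\dv\Big(\big(p+\tfrac\varrho2|v|^2\big)v\Big).
\end{equation}
By Korn's inequality, $A+1$ is coercive on $V$. We use standard elliptic regularity \cite{ADN}: the domain $D(A)$ of $A$ in $H$ consists of the $H^2$ pairs satisfying \eqref{bc}, its graph norm is equivalent to the $H^2$ norm, and the eigenfunctions of $M^{-1}(A+1)$ are smooth on $\Omb$. All Galerkin approximations below use these eigenfunctions. We set
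\begin{gather*}
\cU=L^2(I{\times}\Om;\R^3),\qquad \cY=L^2(I;V)\cap H^1(I;V^*),\\
\cW=L^2(I;D(A))\cap H^1(I;H)\subset C(I;V),\\
X_k=L^2(I;H^k(\Om))\cap H^1(I;H^{k-2}(\Om))\subset C(I;H^{k-1}(\Om)),\quad k=2,3.
\end{gather*}
The energy class $\cY$ corresponds to $\mathcal V\times\mathcal P$ in \cite{R21}. The three-dimensional product rules $H^1{\cdot}H^1\subset L^2$, $H^2{\cdot}H^j\subset H^j$ for $j\le2$, and $\|fg\|_{H^3}\le C(\|f\|_{H^3}\|g\|_{H^2}+\|f\|_{H^2}\|g\|_{H^3})$ give the continuous inclusions
\begin{equation}\label{alg}
X_3\cdot X_3\subset X_3,\qquad X_3\cdot X_2\subset X_2,\qquad \partial_iX_3\subset X_2.
\end{equation}
In particular $f\mapsto{\rm e}^f$ is a smooth map of $X_3$ into itself.

Multiplication by $f\in X_3$ with $\partial_nf=0$ preserves $\cW$. Indeed, on $\Ga$,
\begin{equation}\label{mult}
e(fv)n-fe(v)n=\tfrac12\big(v\,\partial_nf+(v{\cdot}n)\nabla f\big)=0 .
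\end{equation}
Accordingly, a \emph{cut-off} will always be a smooth $\zeta:I\times\Omb\to[0,1]$ with $\partial_n\zeta=0$. For $y\in V$, an integration by parts whose boundary terms vanish as in \eqref{mult} shows that $A(\zeta y)-\zeta Ay$ is a function, with
\begin{equation}\label{comm}
|A(\zeta y)-\zeta Ay|\le C\big(|\nabla\zeta||\nabla y|+|\nabla^2\zeta||y|\big).
\end{equation}

For $P=(t_0,x_0)\in(0,T]\times\Omb$ put
\[
I_r=I\cap(t_0-r^2,t_0+r^2),\qquad \Om_r=\{x\in\Omb:|x-x_0|<r\},\qquad Q_r(P)=I_r\times\Om_r .
\]
We always take $r^2<t_0$ and $r\le r_0$, where $r_0=r_0(\Om)\le1$ is so small that the rescaled Sobolev and Poincar\'e inequalities hold on $\Om_r$ with uniform constants. With $c_0=1/32$, there is a cut-off satisfying
\begin{equation}\label{cut}
\zeta=1\text{ on }Q_{c_0r},\quad \supp\zeta\subset Q_r,\quad
|\nabla\zeta|^2+|\nabla^2\zeta|+|\dot\zeta|\le Cr^{-2}.
\end{equation}
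If ${\rm dist}(x_0,\Ga)\ge r/16$, take an interior bump. Otherwise take a product of bumps in $t$, in the nearest-point projection onto $\Ga$, and in the distance to $\Ga$, the last being constant near $\Ga$. Functions of the form $1-\prod_j(1-\zeta_j)$ then provide cut-offs equal to one near any compact subset of $(0,T]\times\Omb$ and supported in any neighbourhood of it. Open sets and supports are understood relative to $I\times\Omb$, so a compact support may meet the wall and the final time.

\section{The state problem in three dimensions}\label{s3}

Given $u\in\cU$, a \emph{weak solution} is a weakly continuous $y:I\to H$ which lies in $L^2(I;V)$ and satisfies \eqref{abs} in $L^{4/3}(I;V^*)$. Put
\[
E=\frac\varrho2|v|^2+\frac\beta2p^2,\qquad
J=\Big(p+\frac\varrho2|v|^2\Big)v-\nu e(v)v-\gamma p\nabla p .
\]
The solution is \emph{suitable} if, for all $t\in I$ and all smooth $\phi\ge0$ on $I\times\Omb$,
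\begin{multline}\label{lei}
\int_\Om(\phi E)(t)+\int_0^t\!\!\int_\Om\phi\big(\nu|e(v)|^2+\gamma|\nabla p|^2\big)
+\int_0^t\!\!\int_\Ga b\phi|v|^2\\
\le\int_\Om(\phi E)(0)+\int_0^t\!\!\int_\Om\big(E\dot\phi+J{\cdot}\nabla\phi+\phi\,u{\cdot}v\big).
\end{multline}
In this case we call the pair $(u,y)$ \emph{admissible}.

\begin{lemma}[Existence and compactness of states]\label{exist}
Every $u\in\cU$ has a suitable weak solution. If $(u_k,y_k)$ are admissible and $u_k\rightharpoonup u$ in $\cU$, then there is an admissible pair $(u,y)$ such that, along a subsequence, $y_k\rightharpoonup y$ in $L^2(I;V)$ and $y_k(t)\rightharpoonup y(t)$ in $H$ for all $t$.
\end{lemma}

\begin{proof}
We begin with compactness. By \eqref{lei} with $\phi=1$ and the inequalities of Gronwall and Korn, $y_k$ is bounded in $L^\infty(I;H)\cap L^2(I;V)$, hence in $L^{10/3}(I{\times}\Om)$ and in $L^4(I;L^3)$. By \eqref{abs}, $\dot y_k$ is bounded in $L^{4/3}(I;V^*)$. The Aubin--Lions and Arzel\`a--Ascoli theorems give the stated convergences, together with $y_k\to y$ in $L^3(I{\times}\Om)$. So \eqref{abs} and the right-hand side of \eqref{lei} pass to the limit, while the left-hand side of \eqref{lei} is weakly lower semicontinuous.

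For existence let $h=(1+\delta|y|^2)^{-1}$, and replace $B(y,y)$ by
\[
B_\delta(y)=\Big(\varrho(hv{\cdot}\nabla)v+\frac\varrho2\dv(hv)v-\beta hp\nabla p,\ \ \beta hv{\cdot}\nabla p\Big).
\]
This expression is linear in $\nabla y$, with coefficients that are continuous in $y$ and bounded by $Ch|y|\le C\min(|y|,\delta^{-1/2})$. Moreover $y{\cdot}B_\delta(y)=\dv(\frac\varrho2h|v|^2v)$. Galerkin's method therefore gives a solution $y_\delta\in\cY$. Testing by $\phi y_\delta$ yields equality in \eqref{lei}, with the factor $h$ in the cubic part of $J$. As $\delta\to0$ the compactness argument applies again. By Vitali's theorem the coefficients of $B_\delta$ converge in $L^3$, and the cubic flux converges in $L^1$.
\end{proof}

For the rest of this section fix an admissible pair $(u,y)$, put $U=\|u\|_\cU^2$, and define
\[
\sD(P,r)=\frac1r\int_{Q_r}|\nabla y|^2,\qquad
\sE(P,r)=\frac1r\sup_{t\in I_r}\int_{\Om_r}|y(t)|^2+\sD(P,r).
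\]

\begin{lemma}[Decay of the scaled energy]\label{decay}
There are $\theta\in(0,\frac14]$, $\eps_0>0$ and $C_1$, independent of $P$ and $r$, such that
\[
\sD(P,r)\le\eps_0\quad\Longrightarrow\quad \sE(P,\theta r)\le\tfrac12\sE(P,r)+C_1rU .
\]
\end{lemma}

\begin{proof}
We omit $P$, write $\sE=\sE(r)$ and $\sD=\sD(r)$, and take $\zeta$ from \eqref{cut}. The Sobolev inequality on $\Om_r$ gives
\begin{equation}\label{L23}
\|y\|_{L^2(I_r;L^3(\Om_r))}\le Cr\sE^{1/2}.
\end{equation}
Let $\bar v(t)$ be the mean of $v(t)$ over $\Om_r$. Since $v{\cdot}n=0$,
\[
\int_\Om|v|^2v{\cdot}\nabla\zeta^2=\int_\Om(|v|^2-|\bar v|^2)\,v{\cdot}\nabla\zeta^2-|\bar v|^2\int_\Om\zeta^2\dv v .
\]
With norms taken over $\Om_r$, the right-hand side is bounded in modulus by
\[
Cr^{-1}\|v-\bar v\|_{L^6}\|v\|_{L^2}\|v\|_{L^3}+Cr^{-3/2}\|v\|_{L^2}^2\|\nabla v\|_{L^2}.
\]
By \eqref{L23}, the time integral of this is at most $Cr\sD^{1/2}\sE$. Now use \eqref{lei} with $\phi=\zeta^2$, absorb the two diffusive fluxes by Young's inequality, and apply Korn's inequality on $\Om$ to $\zeta v$. The result is
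\begin{equation}\label{cacc}
\sE(c_0r)\le C\Big(r^{-3}\int_{Q_r}|y|^2+\sD(r)^{1/2}\sE(r)+rU\Big).
\end{equation}

Next, $z=\zeta y$ solves $M\dot z+(A+1)z=f_1+f_2$ with $z(0)=0$, where
\[
f_1=\zeta\big((u,0)+y-Ny\big)+\dot\zeta My+A(\zeta y)-\zeta Ay,\qquad f_2=-\zeta B(y,y).
\]
By \eqref{comm} and \eqref{L23},
\[
\|f_1\|_{L^2(I;H)}^2\le C(\sE/r+U),\qquad \|f_2\|_{L^1(I;L^{6/5})}^2\le Cr^3\sE\sD .
\]
Split $z=z_1+z_2$ accordingly. Expansion in eigenfunctions and Duhamel's formula give
\[
\|z_1\|_{L^\infty(I;V)}\le C\|f_1\|_{L^2(I;H)},\qquad
\|z_2\|_{L^2(I;H)}\le C\|f_2\|_{L^1(I;V^*)} .
\]
Since $\int_{Q_s}|z_1|^2\le Cs^4\|z_1\|^2_{L^\infty(I;L^6)}$, we obtain for $s\le c_0r$
\[
s^{-3}\int_{Q_s}|y|^2\le C\Big(\frac sr\sE+sU+\frac{r^3}{s^3}\sE\sD\Big).
\]
Insert this into \eqref{cacc} written at the radius $s=\theta r/c_0$, where $\theta\le c_0^2$. Use also $\sE(s)\le(r/s)\sE$ and $\sD(s)\le(r/s)\sD$. If $\sD\le1$, we find
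\[
\sE(\theta r)\le C_1\big(\theta+\theta^{-3}\sD^{1/2}\big)\sE+C_1rU
\]
with $C_1$ independent of $\theta$. Choose first $\theta$ and then $\eps_0$ small.
\end{proof}

Define the singular and the regular set by
\begin{equation}\label{S}
S=\Big\{P\in(0,T]\times\Omb:\ \limsup_{r\to0}\sD(P,r)\ge\eps_0\Big\},\qquad
G=\big((0,T]\times\Omb\big)\setminus S .
\end{equation}
Let $S_t$ be the slice of $S$ at time $t$, and let $\varSigma=\{t:S_t\ne\emptyset\}$. We write $\mathscr H^s$ for Hausdorff measure, and $\mathscr P^1$ for the one-dimensional Hausdorff measure in the metric $\max(|x-x'|,|t-t'|^{1/2})$.

\begin{lemma}[Partial regularity up to the wall]\label{partial}
The set $G$ is open, $\mathscr P^1(S)=0$, and $\zeta y\in\cW$ for every cut-off $\zeta$ supported in $G$. The set $\varSigma$ is closed in $(0,T]$ and $\mathscr H^{1/2}(\varSigma)=0$. For each $t\in(0,T]$, the open set $\Om\setminus S_t$ is nonempty and connected.
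\end{lemma}

\begin{proof}
Let $P\in G$. Iterating Lemma~\ref{decay} from a small radius shows that $\sE(P,r)\to0$ along a sequence of radii. Fix $r$ with $\sE(P,2r)\le\eps_0/2$ and $C_1rU\le\eps_0/4$, and put $O=Q_r(P)$. Then $\sE(P',r)\le\eps_0$ for all $P'\in O$. Since $\sD\le\sE$, induction gives $\sE(P',\theta^kr)\le(3/4)^k\eps_0$. Hence, for some $\alpha\in(0,1)$,
\begin{equation}\label{morrey}
\sE(P',s)\le Cs^\alpha\qquad(P'\in O,\ s\le r).
\end{equation}
In particular $O\subset G$, so $G$ is open.

Let $y_O=1_Oy$. We claim that, for every $\delta>0$ and uniformly in $t$,
\begin{equation}\label{trace}
\|y_O(t)f\|_{L^2}\le\delta\|f\|_{H^1}+C_\delta\|f\|_{L^2},\qquad f\in H^1(\Om).
\end{equation}
This is a version of Adams' trace inequality \cite{Ad}, and it has a short proof. Extend $f$ to $\R^3$, and let $f_j$ be its average over dyadic cubes of side $2^{-j}$. For large $j$, \eqref{morrey} bounds the mean of $|y_O(t)|^2$ over such a cube by $C2^{j(2-\alpha)}$. Poincar\'e's inequality gives $\|f_{j+1}-f_j\|_{L^2}\le C2^{-j}\|f\|_{H^1}$. Therefore
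\[
\|y_O(f_{j+1}-f_j)\|_{L^2}\le C2^{-j\alpha/2}\|f\|_{H^1},\qquad
\|y_Of_k\|_{L^2}\le C2^k\|f\|_{L^2}.
\]
Summing over $j\ge k$ with $k$ large proves \eqref{trace}.

Let $\zeta$ be a cut-off supported in $O$. Then $z=\zeta y$ solves the linear problem
\[
M\dot z+Az+B(y_O,z)=f,\qquad z(0)=0,
\]
with $|f|\le C(|u|+|y|+|\nabla y|+|y_O||y|)$. By \eqref{trace}, $f\in L^2(I;H)$, and for all $\delta>0$
\begin{align*}
\|B(y_O,z)\|_{L^2}&\le\delta\|z\|_{H^2}+C_\delta\|z\|_{H^1},\\
|\langle B(y_O,z),z'\rangle|&\le\|z\|_V\big(\delta\|z'\|_V+C_\delta\|z'\|_H\big).
\end{align*}
The first bound gives a solution in $\cW$, by Galerkin's method with the test function $M^{-1}(A+1)z$. The second shows that $\zeta y\in\cY$ and that solutions in $\cY$ are unique. Thus $\zeta y\in\cW$. Membership in $X_2$ and the boundary conditions are local properties, so the same holds for every cut-off supported in $G$.

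Each point of $S$ is the centre of arbitrarily small cylinders satisfying $r\le2\eps_0^{-1}\int_{Q_r}|\nabla y|^2$. Vitali's covering lemma gives $\mathscr P^1(S)\le C\int_{O'}|\nabla y|^2$ for every open $O'\supset S$. So $\mathscr P^1(S)$ is finite, $S$ is Lebesgue null, and shrinking $O'$ gives $\mathscr P^1(S)=0$. It follows that $\mathscr H^{1/2}(\varSigma)=0$ and $\mathscr H^1(S_t)=0$ for all $t$. The set $\varSigma$ is relatively closed because $\Omb$ is compact. Finally, a closed set of zero $\mathscr H^2$ measure does not disconnect a domain in $\R^3$.
\end{proof}

\section{The control problem in three dimensions}\label{s4}

We consider the cost of \cite{R21},
\begin{align*}
\varPhi(u,y)={}&\frac12\intQ\big(\kappa_1|v-v_{\rm d}|^2+\kappa_2|p-p_{\rm d}|^2+\kappa_3|u|^2\big)\\
&+\frac12\int_0^T\!\!\int_\Ga\big(\varkappa_1|v-v_{{\rm d}1}|^2+\varkappa_2|p-p_{{\rm d}1}|^2\big)\\
&+\frac12\int_\Om\big(\lambda_1|v(T)-v_{{\rm d}T}|^2+\lambda_2|p(T)-p_{{\rm d}T}|^2\big).
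\end{align*}
The targets are square integrable on their respective domains, the weights are nonnegative, and $\kappa_3>0$. The problem is
\begin{equation}\label{P}
\text{minimize }\varPhi(u,y)\text{ over all admissible pairs }(u,y).
\end{equation}
An admissible pair is \emph{locally optimal} if it minimizes $\varPhi$ among the admissible pairs in one of its neighbourhoods in $\cU\times(L^\infty(I;H)\cap L^2(I;V))$. Fix such a pair $(u,y)$, with $S$ and $G$ as in \eqref{S}.

Introduce the linearized operator $L=(L_1,L_2)$ and the scalar operator $\varLambda$ by
\[
Lz=M\dot z+Az+Nz+B(y,z)+B(z,y),\qquad
\varLambda q=\beta\dot q+\beta v{\cdot}\nabla q-\gamma\Delta q .
\]
The pressure component of $L$ is
\begin{equation}\label{L2}
L_2z=\varLambda q+\dv w+\beta w{\cdot}\nabla p .
\end{equation}
The formal first variation of the cost is
\[
\ell(z)=\kappa_3\intQ u{\cdot}L_1z+\langle\varPhi_y'(u,y),z\rangle .
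\]
Let $\cW_c$ and $X_{2,c}$ consist of the elements of $\cW$ and $X_2$ with compact support in $G$. We look for $\xi=(\vartheta,\pi)\in L^2_{\rm loc}(G;\R^4)$ such that
\begin{equation}\label{adj}
\intQ\xi{\cdot}Lz=\langle\varPhi_y'(u,y),z\rangle\quad\text{for all }z\in\cW_c,
\qquad\kappa_3u+\vartheta=0 .
\end{equation}
The test functions need not vanish on the wall or at $t=T$. So the first relation is the weak form, on $G$, of the terminal-boundary-value problem
\begin{subequations}\label{adjclass}
\begin{align}
&-\varrho\dot\vartheta-\dv(\nu e(\vartheta))+\varrho(\nabla v)^\top\vartheta-\varrho(v{\cdot}\nabla)\vartheta
-\frac\varrho2(\dv v)\vartheta\\
&\hspace{8em}-\frac\varrho2\nabla(v{\cdot}\vartheta)-\nabla\pi+\beta\pi\nabla p=\kappa_1(v-v_{\rm d}),\nonumber\\
&-\beta\dot\pi-\gamma\Delta\pi-\beta\dv(\pi v)-(1-\beta p)\dv\vartheta=\kappa_2(p-p_{\rm d}),\label{adjp}\\
&[\nu e(\vartheta)n]_{\rm t}+b\vartheta_{\rm t}=\varkappa_1(v-v_{{\rm d}1})_{\rm t},\qquad\vartheta{\cdot}n=0,\\
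&\gamma\partial_n\pi=\varkappa_2(p-p_{{\rm d}1}),\\
&\varrho\vartheta(T)=\lambda_1(v(T)-v_{{\rm d}T}),\qquad\beta\pi(T)=\lambda_2(p(T)-p_{{\rm d}T}).
\end{align}
\end{subequations}

We first record some linear theory. We write $\wh L$ and $\wh\varLambda$ for $L$ and $\varLambda$ with $y$ replaced by $\wh y=(\wh v,\wh p)$.

\begin{lemma}[Linear problems]\label{lin}
Let $\wh y\in\cW$.
\begin{enumerate}
\item[(a)] $\wh L$ is an isomorphism from $\{z\in\cW:z(0)=0\}$ onto $L^2(I;H)$.
\item[(b)] For $k=2,3$, $\wh\varLambda$ is an isomorphism from $\{q\in X_k:\partial_nq=0,\ q(0)=0\}$ onto $L^2(I;H^{k-2}(\Om))$.
\item[(c)] For $f\in L^2(I;V^*)$ and $h\in H$, the backward problem $\wh L^*\xi=f$, $M\xi(T)=h$ has a unique solution in $\cY$. This part needs only $\wh y\in L^4(I;V)$.
\end{enumerate}
Moreover, $\zeta p\in X_3$ for every cut-off $\zeta$ supported in $G$.
\end{lemma}

\begin{proof}
The three statements follow by Galerkin's method and Gronwall's lemma from the respective bounds
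\begin{gather*}
\|B(\wh y,z)+B(z,\wh y)\|_{L^2}\le C\|\wh y\|_{H^2}\|z\|_{H^1},\\
\|\wh v{\cdot}\nabla q\|_{H^{k-2}}\le C\|\wh v\|_{H^2}\|q\|_{H^{k-1}},\\
|\langle B(\wh y,z)+B(z,\wh y),\xi\rangle|\le C\|\wh y\|_V\|z\|_V\|\xi\|_H^{1/2}\|\xi\|_V^{1/2}.
\end{gather*}
The Gronwall weight is $1+\|\wh y\|_{H^2}^2$ in (a) and (b), and $1+\|\wh y\|_V^4$ in (c). No boundary condition on the source is needed in (b), since $H^1(\Om)$ is the form domain of the Neumann Laplacian.

For the last claim, Lemma~\ref{partial} provides $\wh y\in\cW$ equal to $y$ near $\supp\zeta$. Then
\[
\wh\varLambda(\zeta p)=-\zeta\dv\wh v+\wh p\,\wh\varLambda\zeta-2\gamma\nabla\zeta{\cdot}\nabla\wh p\in L^2(I;H^1(\Om)).
\]
Apply (b) with $k=3$, and uniqueness with $k=2$.
\end{proof}

The variations will be taken from the linear space
\begin{multline*}
\cZ=\big\{(w,q)\in\cW:\ q\in X_3,\ q(0)=0,\ \varLambda q\in X_2,\\
w,\ \dot q,\ \nabla q\text{ have compact support in }G\big\}.
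\end{multline*}
For $z\in\cZ$ we have $Lz\in L^2(I;H)$, so $\ell(z)$ is defined. Indeed, the only term of $Lz$ that involves $y$ outside a compact subset of $G$ is $-\beta q\nabla p$, and $q$ is bounded. Also, for each compact $K\subset G$,
\begin{equation}\label{Lbound}
\|Lz\|_{L^2(I;H)}+|\ell(z)|\le C_K\|z\|_\cW\qquad\text{if }z\in\cW,\ \supp z\subset K .
\end{equation}

\begin{lemma}[Admissible perturbations]\label{adm}
Let $z\in\cZ$ satisfy
\begin{equation}\label{constraint}
\varLambda q+\dv w+\beta w{\cdot}\nabla(p+q)=0 .
\end{equation}
Then $\big(u+L_1z+B_1(z,z),\,y+z\big)$ is admissible.
\end{lemma}

\begin{proof}
The new control lies in $\cU$, and \eqref{constraint} says that $L_2z+B_2(z,z)=0$. So $y+z$ is a weak solution. Inequality \eqref{lei} is linear in $\phi$. By a partition of unity we may assume that $\phi$ is supported either in $G$, or in a connected open set on which $z=(0,c)$ with a constant $c$.

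In the first case $y+z$ agrees near $\supp\phi$ with an element of $\cW$. Testing its equation by $\phi(y+z)$ and using \eqref{struct} gives equality in \eqref{lei}.

In the second case nothing changes if $c=0$. If $c\ne0$, then $\phi(0)=0$, because $z$ vanishes for small $t$. On $\supp\phi$ the dissipation is unchanged, while $E$, $J$ and $u{\cdot}v$ change by
\[
\beta cp+\tfrac\beta2c^2,\qquad cv-\gamma c\nabla p,\qquad-\beta c\,v{\cdot}\nabla p,
\]
respectively. Equation \eqref{sys2} tested by $\phi$ reads
\[
\int_\Om\beta(p\phi)(t)=\int_0^t\!\!\int_\Om\big(\beta p\dot\phi+(v-\gamma\nabla p){\cdot}\nabla\phi-\beta\phi\,v{\cdot}\nabla p\big).
\]
Hence both sides of \eqref{lei} change by the same amount.
\end{proof}

To solve \eqref{constraint} we need a right inverse of the divergence that respects the Navier conditions and stays away from $S$. It need not gain a derivative, so the usual proof of the Poincar\'e lemma with compact supports suffices.

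\begin{lemma}[The divergence equation on the regular set]\label{divlem}
For each compact $K\subset G$ there are a compact $K'$ with $K\subset K'\subset G$ and a linear operator $\sR$ on $\{g\in X_2:\supp g\subset K\}$ such that
\[
\|(\sR g,0)\|_\cW\le C\|g\|_{X_2},\qquad\supp\sR g\subset K',
\]
and $\dv\sR g=g$ whenever $\int_\Om g(t)=0$ for all $t$.
\end{lemma}

\begin{proof}
\emph{One chart.} Consider a coordinate box $(-1,1)^3$ in the interior, or a box $(-1,1)^2\times[0,1)$ at the wall whose third coordinate lines are the normals. If $j$ is the Jacobian, then $\dv m=j^{-1}\sum_i\partial_i(jm^i)$. Fix $\omega\in C_c^\infty(0,1)$ with integral one. Let $P_if=\omega(x_i)\int f\dd x_i$, and let $T_i$ denote integration in $x_i$ from the left endpoint. For $g$ supported in a fixed compact subset of the box, put $f=jg$ and
\[
jm^3=T_3(1-P_3)f,\quad jm^2=T_2(1-P_2)P_3f,\quad jm^1=T_1(1-P_1)P_2P_3f .
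\]
Then $\dv m=g-\sigma\int_\Om g$, where $\sigma=j^{-1}\prod_i\omega(x_i)$ is an interior bump with integral one. The field $m$ is supported in a fixed compact subset of the box, and $g\mapsto m$ is bounded in $L^2$ and in $H^2$. Near the wall, $m=\psi n$ with $n$ extended along the normals and $\psi=0$ on $\Ga$. Thus $m=0$ and $e(m)n=(\partial_n\psi)n$ on $\Ga$, so $m$ satisfies the Navier conditions.

\emph{One time.} Let the slice $K_t$ be nonempty. Cover it by finitely many boxes whose closures avoid $S_t$, with operators $R_i$ and bumps $\sigma_i$ as above. Choose smooth $\chi_i$ supported in these boxes with $\sum_i\chi_i=1$ near $K_t$. Since $\Om\setminus S_t$ is connected, there are $m_i\in C_c^\infty(\Om\setminus S_t;\R^3)$ with $\dv m_i=\sigma_i-\sigma_1$; they are obtained from the first step along a chain of overlapping interior boxes. Put
\[
\sR_tg=\sum_i\Big(R_i(\chi_ig)+m_i\int_\Om\chi_ig\Big).
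\]
Then $\dv\sR_tg=g-\sigma_1\int_\Om g$ if $g$ is supported in $\{\sum_i\chi_i=1\}$. All the fields $\sR_tg$ are supported in one compact set $F_t\subset\Omb\setminus S_t$.

\emph{All times.} Since $K$ is compact and $G$ is open, we have $K_s\subset\{\sum_i\chi_i=1\}$ and $\{s\}\times F_t\subset G$ for all $s$ near $t$. Glue finitely many of the operators $\sR_t$ by a smooth partition of unity in time.
\end{proof}

The next lemma takes the place of differentiability of the control-to-state map.

\begin{lemma}[Surjectivity and exact variations]\label{key}\
\begin{enumerate}
\item[(a)] Let $K\subset G$ be compact. For each $g\in X_2$ supported in $K$ there is $z\in\cZ\cap\cW_c$ with $L_2z=g$ and $|\ell(z)|\le C_K\|g\|_{X_2}$.
\item[(b)] If $z\in\cZ$ and $L_2z=0$, then $\ell(z)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
In case (b), let $K\subset G$ be a compact set containing the supports of $w$, $\dot q$ and $\nabla q$. In both cases choose $\delta\in(0,T)$ with $K\subset\{t>\delta\}$. There is a smooth $\eta\ge0$ on $I\times\Omb$, vanishing near the wall, such that
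\[
\eta(t,\cdot)\not\equiv0\ \text{ for all }t\in I,\qquad
K_1:=K\cup\big(\supp\eta\cap\{t\ge\delta\}\big)\subset G .
\]
To construct it, note that every slice of $G$ has interior points. So the time projections of finitely many interior bumps supported in $G$ cover a neighbourhood of $[\delta,T]$ in $I$. Add one bump, supported in $\{t<\delta\}$, for the remaining times.

Let $\sR$ and $K'$ be given by Lemma~\ref{divlem} for $K_1$. Take $\wh y=\zeta y$, where $\zeta$ is a cut-off supported in $G$ and equal to one near $K'$, and set $\mu={\rm e}^{\beta\wh p}$. By Lemma~\ref{lin} and \eqref{alg}, $\mu^{\pm1}\in X_3$ and $\partial_n\mu=0$. Near $K'$, formula \eqref{L2} becomes
\begin{equation}\label{L2mu}
L_2z=\wh\varLambda q+\mu^{-1}\dv(\mu w).
\end{equation}
On $\mathcal A=\{a\in H^2(I):a(0)=0\}$ the map $a\mapsto\wh\varLambda(a\eta)=\beta\dot a\eta+a\wh\varLambda\eta$ is bounded into $X_2$. Define
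\[
\mathscr Ta=\int_\Om\mu\,\wh\varLambda(a\eta)=\beta\dot a\int_\Om\mu\eta+a\int_\Om\mu\,\wh\varLambda\eta .
\]
Both coefficients belong to $H^1(I)$, and the first is bounded below by a positive constant. Hence $\mathscr T:\mathcal A\to H^1(I)$ is an isomorphism.

(a) Put $a=\mathscr T^{-1}\int_\Om\mu g$. Then $a=0$ on $[0,\delta]$, so $a\eta$ is supported in $K_1$. The function $\mu(g-\wh\varLambda(a\eta))\in X_2$ is supported in $K_1$ and has zero spatial mean. Set
\[
z=\Big(\mu^{-1}\sR\big[\mu(g-\wh\varLambda(a\eta))\big],\ a\eta\Big).
\]
By \eqref{alg} and \eqref{mult}, $z\in\cZ$, $\supp z\subset K'$ and $\|z\|_\cW\le C\|g\|_{X_2}$. Now \eqref{L2mu} gives $L_2z=g$, and \eqref{Lbound} gives the estimate.

(b) For $(\eps,a)\in\R\times\mathcal A$ define
\[
f(\eps,a)=\mu\Big({\rm e}^{\beta(\eps q+a\eta)}\,\wh\varLambda(\eps q+a\eta)-\eps\wh\varLambda q\Big).
\]
Since $q\in X_3$ and $\wh\varLambda q=\varLambda q\in X_2$, \eqref{alg} shows that $f$ is a smooth map into $X_2$. At $(0,0)$ we have $f=0$, $\partial_\eps f=0$ and $\partial_a\int_\Om f=\mathscr T$. For small $|\eps|$, the implicit function theorem gives $a_\eps=O(\eps^2)$ in $\mathcal A$ such that $f_\eps=f(\eps,a_\eps)$ has zero spatial mean at all times. Moreover $f_\eps=O(\eps^2)$ in $X_2$.

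On $[0,\delta]$ we have $q=0$, and the zero-mean condition reads
\[
\beta\dot a_\eps\int_\Om\mu{\rm e}^{\beta a_\eps\eta}\eta
+a_\eps\int_\Om\mu{\rm e}^{\beta a_\eps\eta}\wh\varLambda\eta=0 .
\]
Thus $|\dot a_\eps|\le C|a_\eps|$ there, so $a_\eps=0$ on $[0,\delta]$. Consequently $a_\eps\eta$ and $f_\eps$ are supported in $K_1$. Define $z_\eps=(w_\eps,q_\eps)$ by
\[
q_\eps=\eps q+a_\eps\eta,\qquad
w_\eps={\rm e}^{-\beta q_\eps}\big(\eps w-\mu^{-1}\sR f_\eps\big).
\]
By \eqref{alg} and \eqref{mult}, $z_\eps\in\cZ$. The difference $z_\eps-\eps z$ is supported in $K'$ and is $O(\eps^2)$ in $\cW$. The hypothesis $L_2z=0$ means $\dv(\mu w)=-\mu\wh\varLambda q$. Therefore
\[
\dv\big(\mu{\rm e}^{\beta q_\eps}w_\eps\big)=-\eps\mu\wh\varLambda q-f_\eps
=-\mu{\rm e}^{\beta q_\eps}\wh\varLambda q_\eps .
\]
Divide by $\mu{\rm e}^{\beta q_\eps}$. As $\wh y=y$ near the supports of $w_\eps$ and $\nabla q_\eps$, we obtain exactly \eqref{constraint} for $z_\eps$.

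By Lemma~\ref{adm}, $y+z_\eps$ is a suitable weak solution for a control $u_\eps$, and \eqref{Lbound} gives $u_\eps=u+\eps L_1z+O(\eps^2)$ in $\cU$. Local optimality now yields
\[
0\le\varPhi(u_\eps,y+z_\eps)-\varPhi(u,y)=\eps\ell(z)+O(\eps^2)
\]
for both signs of $\eps$. Hence $\ell(z)=0$.
\end{proof}

By Lemma~\ref{key}, the rule
\[
\varPi(g)=\ell(z)\qquad\text{for any }z\in\cZ\text{ with }L_2z=g
\]
defines a linear functional on $X_{2,c}$, and
\begin{equation}\label{Pibound}
|\varPi(g)|\le C_K\|g\|_{X_2}\qquad\text{if }\supp g\subset K .
\end{equation}

\begin{lemma}[The multiplier is a function]\label{fun}
There is $\pi\in L^2_{\rm loc}(G)$ such that $\varPi(g)=\intQ\pi g$ for all $g\in X_{2,c}$.
\end{lemma}

\begin{proof}
Fix a compact $K\subset G$. Choose cut-offs $\chi_0$ and $\chi$ supported in $G$, with $\chi_0=1$ near $K$ and $\chi=1$ near $\supp\chi_0$. Choose $\wh y\in\cW$ equal to $y$ near $\supp\chi$. Let $g\in X_2$ be supported in $K$. By Lemma~\ref{lin}(b), $q=\wh\varLambda^{-1}g$ lies in $X_3$ and $\|q\|_{X_2}\le C\|g\|_{L^2}$.

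Since $(1-\chi_0)g=0$, the function $q_1=(1-\chi_0)q$ satisfies
\[
\wh\varLambda q_1=-q\wh\varLambda\chi_0+2\gamma\nabla\chi_0{\cdot}\nabla q .
\]
The right-hand side is bounded in $L^2(I;H^1)$ by $C\|q\|_{X_2}$. So $\|q_1\|_{X_3}\le C\|g\|_{L^2}$. As $q=q_1$ near the supports of the derivatives of $\chi$,
\[
\varLambda(\chi q)=g+h,\qquad h=q_1\wh\varLambda\chi-2\gamma\nabla\chi{\cdot}\nabla q_1 ,
\]
and $\|h\|_{X_2}\le C\|g\|_{L^2}$ by \eqref{alg}. In particular $(0,\chi q)\in\cZ$. From \eqref{Lbound} and \eqref{Pibound} we get
\[
|\varPi(g)|=|\ell(0,\chi q)-\varPi(h)|\le C_K\|g\|_{L^2}.
\]
Exhaust $G$ by compact sets and apply the Riesz theorem on each. The representing functions agree on the interiors of these sets, and so define $\pi$.
\end{proof}

We can now state and prove the main result.

\begin{proposition}[Existence and optimality conditions in three dimensions]\label{main}
Let $\Om\subset\R^3$ be a smooth bounded domain, let $\varrho,\nu,\beta,\gamma,\kappa_3>0$, and let $b$ and the other weights be nonnegative. Let the initial data and the targets be square integrable. Consider problem \eqref{P} over the suitable weak solutions of \eqref{sys}.
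\begin{enumerate}
\item[(i)] The problem has a global minimizer.
\end{enumerate}
For every locally optimal pair $(u,y)$, with $S$ and $G$ given by \eqref{S}, the following hold.
\begin{enumerate}
\item[(ii)] $S$ is closed in $(0,T]\times\Omb$, $\mathscr P^1(S)=0$, and $\zeta y\in\cW$ for every cut-off $\zeta$ supported in $G$.
\item[(iii)] Exactly one $\xi=(\vartheta,\pi)\in L^2_{\rm loc}(G;\R^4)$ satisfies \eqref{adj}, that is, the adjoint problem \eqref{adjclass} on $G$ together with $u=-\vartheta/\kappa_3$. For every cut-off $\zeta$ supported in $G$ we have $\zeta\xi\in\cY$. In particular $\zeta u\in C(I;L^2)\cap L^2(I;H^1)$.
\item[(iv)] For every $t\in(0,T)$ outside the relatively closed, $\mathscr H^{1/2}$-null set $\varSigma$,
\begin{align*}
\beta\int_\Om\pi(t)={}&\lambda_2\int_\Om(p(T)-p_{{\rm d}T})+\varkappa_2\int_t^T\!\!\int_\Ga(p-p_{{\rm d}1})\\
&+\int_t^T\!\!\int_\Om\big(\beta\vartheta{\cdot}\nabla p+\kappa_2(p-p_{\rm d})\big).
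\end{align*}
Thus $\int_\Om\pi$ extends to an absolutely continuous function on $I$.
\item[(v)] If $y\in L^4(I;V)$, then $S=\emptyset$, $\xi\in\cY$, and $\xi$ is the only solution of \eqref{adjclass} in $\cY$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Admissible pairs exist by Lemma~\ref{exist}. Along a minimizing sequence the controls are bounded, because $\kappa_3>0$, and the same lemma gives an admissible limit. The cost is a convex continuous function of $(u,y,y(T))\in\cU\times L^2(I;V)\times H$, so this limit is a minimizer.

(ii) This is Lemma~\ref{partial}.

(iii) Put $\vartheta=-\kappa_3u$ and take $\pi$ from Lemma~\ref{fun}. A smooth $z\in\cW_c$ belongs to $\cZ$. Also $L_2z\in X_{2,c}$, because $v$ and $\nabla p$ are locally in $X_2$ on $G$. Hence $\ell(z)=\intQ\pi L_2z$, which is the first relation in \eqref{adj}. A general $z\in\cW_c$ is a limit in $\cW$ of finite sums of eigenfunctions with smooth coefficients. Multiplying these by a cut-off supported in $G$ and equal to one near $\supp z$, and using \eqref{Lbound}, we obtain \eqref{adj} for all $z\in\cW_c$.

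Two solutions of \eqref{adj} have the same $\vartheta$. The difference of their second components annihilates $L_2(\cW_c)$, which contains $X_{2,c}$ by Lemma~\ref{key}(a). So the two solutions coincide.

For regularity, let $\zeta$ be a cut-off supported in $G$, and let $\wh y\in\cW$ equal $y$ near $\supp\zeta$. For $z\in\cW$ with $z(0)=0$, \eqref{adj} gives
\[
\intQ\zeta\xi{\cdot}\wh Lz=\langle\varPhi_y'(u,y),\zeta z\rangle-\intQ\xi{\cdot}\big(\wh L(\zeta z)-\zeta\wh Lz\big).
\]
The commutator is supported in $\supp\zeta$ and bounded pointwise by $C(|\nabla z|+(1+|\wh y|)|z|)$. Its $L^2$ norm is therefore at most $C\|z\|_{L^2(I;V)}$. So the right-hand side has the form $\int_0^T\langle f,z\rangle+(h,z(T))_H$ with $f\in L^2(I;V^*)$ and $h\in H$. Let $\tilde\xi\in\cY$ be the corresponding solution from Lemma~\ref{lin}(c). Integration by parts in time shows that $\zeta\xi-\tilde\xi$ is orthogonal to the range of $\wh L$. By Lemma~\ref{lin}(a), $\zeta\xi=\tilde\xi\in\cY$.

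(iv) Let $c=c(t)$ satisfy $c(0)=0$ and $\dot c\in C_c^\infty((0,T)\setminus\varSigma)$. Then $z=(0,c)$ lies in $\cZ$, although it need not vanish on $S$, and $Lz=(-\beta c\nabla p,\beta\dot c)$. Let $F(t)$ be the right-hand side of the asserted identity. It is absolutely continuous, since $\vartheta$ and $\nabla p$ are globally square integrable. By Fubini's theorem and Lemma~\ref{fun},
\[
\int_0^T\dot c\,F=\ell(z)=\varPi(\beta\dot c)=\int_0^T\dot c\;\beta\!\int_\Om\pi .
\]
The function $\dot c$ is arbitrary, and $\int_\Om\pi$ is continuous on $(0,T)\setminus\varSigma$ by (iii). This proves the identity.

(v) We have $\sD(P,r)\le\big(2\int_{I_r}\|y\|_V^4\big)^{1/2}\to0$, so $S=\emptyset$. By (iii), $\xi$ solves the backward problem in the energy class on every interval $(\delta,T)$. Apply Lemma~\ref{lin}(c) with $\wh y=y$, on $I$ and on these intervals. It shows that $\xi$ coincides with the unique solution in $\cY$.
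\end{proof}

\section{Concluding remarks}\label{s5}

\begin{remark}[The printed sign]\label{printed}
For the total pressure $p+\frac\beta2p^2$ we have no energy estimate, and we claim neither existence nor partial regularity. The multiplier rule itself does not depend on the sign. Let $(u,y)$ be locally optimal among all weak solutions of that system. Let $G\subset(0,T]\times\Omb$ be an open set whose slices meet $\Om$ in nonempty connected sets, and suppose that $\zeta y\in\cW$ for all cut-offs supported in $G$. Lemma~\ref{adm} then needs no energy inequality, and Lemmas~\ref{lin} and \ref{divlem}--\ref{fun} hold with the same proofs. Hence Proposition~\ref{main}(iii) holds on $G$, with $1+\beta p$ in place of $1-\beta p$ in \eqref{adjp}.
\end{remark}

\begin{remark}[Why the bump may have to reach the final time]
Suppose that $p$ is constant on a time interval, so that $\dv v=0$ there. On this interval $\int_\Om L_2z=\beta\frac{\rm d}{{\rm d}t}\int_\Om q$. Variations with compact time support in the interval therefore produce only right-hand sides with zero space-time integral, and they cannot determine an additive constant in $\pi$. The term $a\eta$ in Lemma~\ref{key} carries this defect to $t=T$, where the state is free. This is why no constraint qualification is needed and why the adjoint pressure is unique.
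\end{remark}

\begin{remark}[What is not proved]
We do not show that $S$ is empty for every optimal solution, or that a control determines its state uniquely. Outside case (v), the estimates for $\pi$ and $\nabla\vartheta$ are local in $G$, and we do not assert that \eqref{adjclass} holds in distributions across $S$. Statement (iv) is the only identity that we prove across $S$. The construction also uses that the control is unconstrained and acts in all of $\Om$, as in \cite{R21}. Pointwise control constraints and controls supported in a subdomain would need further arguments.
\end{remark}

\end{document}
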